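# A Short Proof of the Structure Theorem for Smallest *M*-Invariant Dual Subspaces of a Boolean Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Bi, Zhang, Zhang and Zhang that describes the smallest $M$-invariant dual subspace generated by a set of Boolean functions, for a Boolean network (BN) with a connected state-transition graph (STG). We show that, once a single explicit pair of states has been merged, their shrinking operation alone produces the partition associated with this subspace. The proof is one paragraph long and has no case distinction. Their theorems for loops and for cycles follow together, as does the correctness of their algorithm. With further initial merges, the same argument covers disconnected STGs and recovers the known conditions for observability.

*Key words:* Boolean network, $M$-invariant dual subspace, equitable partition, observability

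## 1 Introduction

A Boolean network (BN) is a dynamical system on binary vectors, proposed by Kauffman (1969) as a model of gene regulation. In the semi-tensor product framework, its dynamics is encoded by a matrix $M$ (Cheng et al., 2011). A dual subspace consists of all Boolean functions of some given functions of the state, and it is $M$-invariant if it is closed under composition with the dynamics. The smallest $M$-invariant dual subspace containing the outputs of a BN gives its minimal realization (Cheng et al., 2023).

Bi et al. (2023) identified the $M$-invariant dual subspaces with the equitable partitions of the state-transition graph (STG). Their main result (Theorems 4–6 and Algorithm 3 of their paper) describes the smallest such subspace when the STG is connected. One repeatedly merges vertices that have the same output and the same out-neighbor, an operation they call SHRINKING. One then reduces the cycle and applies SHRINKING again. Their proof analyzes distance layers around a loop, classifies the equitable partitions of a cycle, and gives a further argument for a cycle with trees attached.

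The partition in question is the indistinguishability partition of Moore (1956), and it has been studied under other names. Paige et al. (1985) compute it in linear time by treating first the cycles and then the trees. Almeida and Zeitoun (2008) minimize a larger class of automata by merging states, with cycles handled through primitive words; see also Berstel et al. (2010). For BNs, Fornasini and Valcher (2013) proved that observability is equivalent to two conditions: distinct states with a common successor have distinct outputs, and distinct states on cycles are distinguishable. A recent use of the same partition appears in Liu and Zhu (2026).

The shortest earlier route that we know to the structure theorem combines these ideas in three steps. One checks that the merged system is still deterministic and has the same output sequences. One shows that all states of the reduced cycle are distinguishable. One then proves the Fornasini–Valcher criterion, by separating pairs of trajectories that meet from pairs that do not, and applies it to the merged system.

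This paper makes two contributions. First, for a connected STG we show that the reduction of the cycle can be replaced by the merging of one pair of states (Theorem 1). The proof takes place in the original state set. It needs no merged system, no minimality statement for the cycle, and no distinction between trajectories that meet and trajectories that do not. The theorem of Bi et al. is a special case (Theorem 2). Second, we extend the argument to arbitrary STGs, where one pair is merged on each cycle and cycles with the same outputs are joined (Theorem 3).

Several ingredients are borrowed. Moving an indistinguishable pair forward along the dynamics is the idea behind the Fornasini–Valcher criterion. If each edge is labeled by the output at its tail, SHRINKING is the folding of Stallings (1983), restricted to edges with a common head. Merging one pair and then folding is what Puder (2014) calls an immediate quotient. The lexicographic choice of roots in Theorem 3 follows Paige et al. (1985). What we add is the one-pair formulation of the structure theorem and its direct proof. No result of the cited works is assumed.

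Section 2 fixes notation. Section 3 proves the structure theorem, and Section 4 applies it to observability.

## 2 Preliminaries

### 2.1 Digraphs and partitions

Let $F$ map a finite set $\mathcal X$ to itself. Its STG $\mathcal G$ has vertex set $\mathcal X$ and an edge from each $x$ to $Fx$. Connected means weakly connected, and a loop counts as a cycle of length one.

Every trajectory enters a cycle, and the trajectories of $x$ and $Fx$ enter the same one. Hence each component has exactly one cycle, and every trajectory in the component visits every state of that cycle.

For partitions of $\mathcal X$, we write $\pi_1\preceq\pi_2$ if $\pi_2$ is finer than $\pi_1$. The *trivial* partition consists of singletons. The quotient $\mathcal G/\pi$ has the cells of $\pi$ as vertices, and an edge from the cell of $x$ to the cell of $Fx$ for each $x$.

A partition is *equitable* if any two states in one cell have equally many out-neighbors in each cell. Since all out-degrees are one, this says that $Fx$ and $Fy$ share a cell whenever $x$ and $y$ do. In that case $\mathcal G/\pi$ is the STG of a map on the cells.

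### 2.2 *M*-invariant dual subspaces of BNs

Let $\mathcal D=\{0,1\}$. A BN is a system $x(t+1)=Fx(t)$, where $F$ maps $\mathcal X=\mathcal D^n$ to itself. The dual subspace generated by $z=(z_1,\dots,z_r):\mathcal X\to\mathcal D^r$ is
$$\mathcal Z^*=\{g\circ z\mid g:\mathcal D^r\to\mathcal D\}.$$
We call $z(x)$ the *output* of $x$.

Encode states and outputs by standard unit vectors, indicated by a bar. The structure matrices $M$ and $G$ are defined by $M\bar x=\overline{Fx}$ and $G\bar x=\overline{z(x)}$.

**Definition 1** (Cheng et al., 2023). The subspace $\mathcal Z^*$ is *$M$-invariant* if $f\circ F\in\mathcal Z^*$ for all $f\in\mathcal Z^*$. A *dual transition matrix* is a matrix $H$, whose columns are standard unit vectors, such that $GM=HG$. The smallest $M$-invariant dual subspace containing $\mathcal Z^*$ is denoted by $\overline{\mathcal Z^*}$.

## 3 The STG of a BN and its *M*-invariant dual subspaces

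Subsections 3.1 and 3.2 translate the problem into the language of partitions. Their statements are known (Moore, 1956; Bi et al., 2023), and we include the proofs for completeness. The main argument is in Subsection 3.3.

### 3.1 Dual subspaces and partitions

Let $\mathcal P(\mathcal Z^*)$ be the partition of $\mathcal X$ into the nonempty fibers of $z$.

**Proposition 1.** *The map $\mathcal P$ is a bijection from the dual subspaces to the partitions of $\mathcal X$. Moreover, $\mathcal Z_1^*\subseteq\mathcal Z_2^*$ iff $\mathcal P(\mathcal Z_1^*)\preceq\mathcal P(\mathcal Z_2^*)$.*

**Proof.** A Boolean function belongs to $\mathcal Z^*$ iff it is constant on each cell. Two states share a cell iff all functions in $\mathcal Z^*$ agree on them. Thus the subspace and the partition determine each other, and inclusion corresponds to refinement. Every partition arises by taking the indicator functions of its cells as generators. ∎

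### 3.2 *M*-invariant dual subspaces and equitable partitions

**Proposition 2.** *The subspace $\mathcal Z^*$ is $M$-invariant iff $\mathcal P(\mathcal Z^*)$ is equitable. In that case, a dual transition matrix, restricted to the values attained by $z$, is the adjacency matrix of $\mathcal G/\mathcal P(\mathcal Z^*)$, with columns indexed by tails.*

**Proof.** Invariance says that, whenever $x$ and $y$ share a cell, $f(Fx)=f(Fy)$ for all $f\in\mathcal Z^*$. The latter condition means that $Fx$ and $Fy$ share a cell. The equation $GM=HG$ says that $H$ sends $\overline{z(x)}$ to $\overline{z(Fx)}$ for every $x$, and these pairs are the edges of the quotient. ∎

The *output sequence* of $x$ is $\omega(x)=(z(F^tx))_{t\ge0}$. States $x$ and $y$ are *indistinguishable*, written $x\equiv y$, if $\omega(x)=\omega(y)$. By definition,
$$x\equiv y\iff z(x)=z(y)\ \text{ and }\ Fx\equiv Fy.\tag{1}$$

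**Proposition 3.** *For any self-map $F$ of a finite set and any function $z$ on that set, the classes of $\equiv$ form the coarsest equitable partition on whose cells $z$ is constant. For a BN, this partition is $\mathcal P(\overline{\mathcal Z^*})$.*

**Proof.** By (1), the classes form an equitable partition on whose cells $z$ is constant. If $x$ and $y$ share a cell of another such partition, then so do $F^tx$ and $F^ty$ for all $t$, and hence $x\equiv y$. The last assertion follows from Propositions 1 and 2. ∎

### 3.3 Structure of the smallest *M*-invariant dual subspace

Call a partition *sound* if any two states in one cell are indistinguishable. A sound partition need not be equitable. We apply the following operation to sound partitions.

> **Algorithm 1 (SHRINKING).** While there are states $x,y$ in different cells such that $z(x)=z(y)$ and $Fx,Fy$ lie in one cell, merge the cells of $x$ and $y$.

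In the quotient digraph, each step merges two vertices with the same output and a common out-neighbor, so this is the operation of Bi et al. It terminates because the number of cells decreases. By (1), each step preserves soundness.

Let $v$ be a state on a cycle of length $l$, and let $q$ be the least period of the periodic sequence $\omega(v)$. Division with remainder gives, for $s\ge0$,
$$F^sv\equiv v\iff q\mid s.\tag{2}$$
In particular $q\mid l$. Therefore the state $u=F^{l-q}v$ satisfies
$$u\equiv v,\qquad F^qu=v.\tag{3}$$

#### 3.3.1 The case that the STG is connected

**Theorem 1.** *Suppose that $\mathcal G$ is connected. Let $v$ be a state on its cycle, and let $q$ and $u$ be as above. Started from any sound partition in which $u$ and $v$ share a cell, every run of SHRINKING ends with $\mathcal P(\overline{\mathcal Z^*})$. In particular, one may start from the trivial partition with just $u$ and $v$ merged.*

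**Proof.** The final partition is sound. Call a pair $(x,y)$ *missed* if $x\equiv y$ but $x$ and $y$ lie in different final cells. By Proposition 3, it suffices to show that no pair is missed. If $(x,y)$ is missed, then so is $(Fx,Fy)$, since otherwise the run would not have stopped. Suppose that some pair is missed. Every trajectory visits $v$, so some pair $(v,y)$ is missed. Since $u$ and $v$ share a cell, $(u,y)$ is missed, and applying $F^q$ shows that $(v,F^qy)$ is missed. By repetition,
$$(v,F^{kq}y)\ \text{ is missed for every }k\ge0.\tag{4}$$
Now choose $s$ with $F^sy=v$. Then $F^sv\equiv F^sy=v$, so $q\mid s$ by (2). By (4), the pair $(v,v)$ is missed, which is absurd. ∎

**Example 1.** Consider the 16-state BN in Example 5 of Bi et al. (2023). With states and output values numbered, it is given by
$$\begin{aligned}
(F1,\dots,F16)&=(2,3,4,5,6,1,6,7,5,5,10,11,12,13,14,15),\\
(z(1),\dots,z(16))&=(1,2,3,1,2,3,2,1,3,3,4,4,4,4,4,4).
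\end{aligned}$$
For $v=1$ we have $l=6$, $q=3$ and $u=4$. Merging $1$ and $4$ gives a partition that is sound but not equitable. SHRINKING then forms the cells $\{3,6\}$, $\{2,5,7\}$, $\{1,4,8\}$ and $\{9,10\}$, and stops. These cells and the singletons $\{11\},\dots,\{16\}$ make up $\mathcal P(\overline{\mathcal Z^*})$. The initial merge travels backward around the 6-cycle and turns it into a 3-cycle.

#### 3.3.2 The loop and cycle theorems

We now deduce the result in its original form. Let $\mathcal G$ be connected, and let $\sigma$ be obtained by SHRINKING from the trivial partition.

Merging two cells with the same out-neighbor in an equitable partition leaves it equitable. So $\mathcal G/\sigma$ is a connected STG, in which each cell has the output sequence of its members. Its cycle $\mathcal C$ consists of the cells of $v,Fv,F^2v,\dots$. Let $\tau$ be the coarsest equitable partition of $\mathcal C$ on whose cells the output is constant.

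**Theorem 2** (Bi et al., 2023, Theorems 4 and 6 and Algorithm 3). *Suppose that $\mathcal G$ is connected.*

1. *If $\mathcal C$ is a loop, then $\sigma=\mathcal P(\overline{\mathcal Z^*})$.*
2. *If $\tau$ is trivial, then $\sigma=\mathcal P(\overline{\mathcal Z^*})$.*
3. *In all cases, merging the vertices in each cell of $\tau$ and running SHRINKING again gives $\mathcal P(\overline{\mathcal Z^*})$.*

**Proof.** By Proposition 3 applied to $\mathcal C$, the partition $\tau$ groups the vertices of $\mathcal C$ that have equal output sequences. Merging them gives a sound partition of $\mathcal X$ in which $u$ and $v$ share a cell. So Theorem 1 proves part 3. In parts 1 and 2, $\tau$ merges nothing, and the second run makes no step. ∎

The remaining piece of their characterization lists the equitable partitions of a cycle. It was not needed above, but their algorithm uses it to find $\tau$.

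**Proposition 4** (Bi et al., 2023, Theorem 5). *The equitable partitions of the cycle $i\mapsto i+1$ on $\mathbb Z_m$ are exactly the partitions into residue classes modulo a divisor $d$ of $m$. The corresponding quotient is a cycle of length $d$.*

**Proof.** A partition is equitable iff its equivalence relation is preserved by adding $1$, and hence by every translation of $\mathbb Z_m$. This holds iff the cell of $0$ is a subgroup $d\mathbb Z_m$, with $d\mid m$, and the cells are its cosets. The quotient is then $i\mapsto i+1$ on $\mathbb Z_d$. ∎

**Remark 1.** These statements prove the algorithms of Bi et al. correct as they stand.

Their Algorithm 2 repeatedly replaces the cycle by its quotient modulo a divisor $d$ smaller than its length, provided that the output is constant on residue classes. By (2), this proviso means $q\mid d$. The procedure therefore stops exactly at length $q$. It has then formed the residue classes modulo $q$, which are the cells of $\tau$.

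Their Algorithm 3 has five branches, three of which are the three parts of Theorem 2. The branch in which the output is constant on $\mathcal C$ is part 3 with $q=1$. The branch in which $\mathcal G/\sigma=\mathcal C$ is part 3 with an empty second run, since distinct vertices of a cycle have distinct out-neighbors.

Finally, when SHRINKING stops, the in-neighbors of each vertex have distinct outputs. So every in-degree of $\mathcal G/\mathcal P(\overline{\mathcal Z^*})$ is at most $|\mathcal P(\mathcal Z^*)|$.

#### 3.3.3 The case of an arbitrary STG

Components cannot be treated independently, because two fixed points with the same output are indistinguishable. To align the cycles, order output sequences lexicographically. On each cycle choose one state $v$ with least output sequence, and call it the *root* of that cycle. Define $q_v$ and $u_v$ from $v$ as in (2) and (3).

**Theorem 3.** *Let $\mathcal G$ be any STG. Start from a sound partition in which each root $v$ shares a cell with $u_v$, and any two indistinguishable roots share a cell. Then every run of SHRINKING ends with $\mathcal P(\overline{\mathcal Z^*})$.*

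**Proof.** Suppose that some pair is missed. Every trajectory visits a root, so the proof of Theorem 1 gives (4) for some root $v$ and some state $y$, with $q=q_v$. Choose $s$ such that $w=F^sy$ is a root. Since $F^sv\equiv w$, the cycles of $v$ and $w$ carry the same set of output sequences. The least members of these sets agree, so $v\equiv w$. Hence $v$ and $w$ share a cell. Also $F^sv\equiv v$, so $q_v\mid s$. By (4), the pair $(v,w)$ is missed, a contradiction. ∎

Making only the prescribed merges in the trivial partition gives a valid starting partition. These merges are determined by the outputs along the cycles.

## 4 Outputs that make a given BN observable

A BN with output $z$ is *observable* if distinct states have distinct output sequences. By Proposition 3, this holds iff $\mathcal P(\overline{\mathcal Z^*})$ is trivial, which is Theorem 7 of Bi et al. (2023). Theorem 3 gives the following form of the criterion of Fornasini and Valcher (2013).

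**Corollary 1.** *A BN with output $z$ is observable iff all of the following hold:*

- *(a) distinct states with the same out-neighbor have distinct outputs;*
- *(b) for each root $v$, the period $q_v$ equals the length of its cycle;*
- *(c) distinct roots have distinct output sequences.*

**Proof.** If a condition fails, there are two distinct indistinguishable states. For (a) this follows from (1), for (b) the states are $u_v$ and $v$, and for (c) they are two roots. Conversely, by (b) and (c) the trivial partition satisfies the hypothesis of Theorem 3, and by (a) SHRINKING leaves it unchanged. ∎

**Remark 2.** The rule for constructing outputs in Theorem 8 of Bi et al. follows. Its first hypothesis is (a). Its second asks that each cycle contain a state whose output occurs nowhere else on that cycle, which gives (b). Given (b), two distinct indistinguishable roots would lie on cycles of equal length whose outputs agree up to rotation. Its last two hypotheses exclude this, for cycles and for loops, so (c) holds.

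## 5 Conclusions

For a BN with a connected STG, the partition of the smallest $M$-invariant dual subspace generated by given functions is obtained by merging one pair of states and running SHRINKING. The proof uses two facts: a pair that SHRINKING misses remains missed under the dynamics, and the periods of a periodic sequence are the multiples of its least period. The loop and cycle theorems of Bi et al. follow together. After the roots of different cycles are aligned and indistinguishable roots are merged, the same argument applies to every STG.
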